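# How Far Can the Box-LASSO Be Improved? Limits of Convex Least-Squares Decoders for GSSK in Massive MIMO Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alrashdi et al. analyzed and tuned the Box-LASSO as a decoder for generalized space-shift keying (GSSK) with $n$ transmit and $m$ receive antennas. We bound the gain from replacing its regularizer by any convex function, its threshold by any decision rule, and its constellation by any codebook of activation patterns. The channel is real, i.i.d. Gaussian and estimated from orthogonal pilots. The regularizer and the decision rule do not depend on the channel realization. The number $m$, the noise level, its reciprocal and the norm of the estimate are at most polynomial in $n$.

When $m\gg\ln^2n$, the output of any such decoder asymptotically carries less than 3.61 bits per receive antenna. The bound improves to 2.89 bits when $m$ is proportional to $n$ and the mean square error vanishes. The Box-LASSO already approaches 2 bits. For uncoded GSSK in the proportional regime, with fewer than half of the antennas active, we obtain a sharp answer. Above an explicit antenna ratio, the tuned Box-LASSO has the smallest element error rate in this class, up to a factor that tends to one at high signal-to-noise ratio (SNR). Below that ratio, every decoder in the class has an error floor.

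**Index Terms:** Box-LASSO, GSSK, convex regularization, converse bounds, mutual information, massive MIMO.

## I. Introduction

A GSSK transmitter conveys information through the set of antennas that it switches on. The receiver observes a noisy version $y$ of $As_0$, where $s_0\in\{0,1\}^n$ and $A\in\mathbb R^{m\times n}$. A common receiver solves

$$\hat s=\arg\min_{s\in\mathbb R^n}\ \tfrac12\|y-As\|^2+f(s)\tag{1}$$

for a convex $f$ and rounds the result. The Box-LASSO [2] uses $f(s)=n\gamma\|s\|_1$ on $[0,1]^n$ and $f=\infty$ elsewhere. Alrashdi et al. [1] computed its asymptotic mean square error (MSE) and element error rate (EER) with an estimated channel. They then optimized $\gamma$, the power allocation and the training duration. The form of the regularizer, the rounding and the set of activation patterns stayed fixed. We ask how much can be gained by changing all three.

Earlier work on (1) follows three main approaches.

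The first computes the exact asymptotic performance of a given decoder, often through the convex Gaussian min-max theorem (CGMT) [3]. It has been applied to the box relaxation [4] and the Box-LASSO [1], [2]. It controls events that are stable under small perturbations of $\hat s$, which an arbitrary decision rule need not be.

The second is geometric and concerns noiseless recovery. The box recovers binary vectors from about $n/2$ measurements [5], and fewer suffice for sparse binary vectors [6]. A vertex of a vertex-transitive polytope with $N$ vertices can be recovered from $O(\ln N)$ measurements [7].

The third, and the closest to ours, bounds all convex regularizers at once. Celentano and Montanari [8] did this for Gaussian matrices, and Tan, Yang and Rush [9] for right-rotationally invariant matrices. Their bounds concern the asymptotic squared error for signals described by a fixed scalar prior. They do not cover a codebook designed together with the regularizer.

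### A. Contributions

Under the assumptions of Section II, our contributions relative to [1], [8], [9] are as follows.

- We prove a finite-dimensional bound of $\frac52m+O(\sqrt m\ln n+\ln^2n)$ nats on the information that the output of (1) carries about $s_0$. It holds for every distribution on $\{0,1\}^n$ and every convex $f$. The leading term depends on neither $n$ nor the SNR.
- When $m$ is proportional to $n$ and the MSE vanishes, the entropy of $s_0$ is at most $2m+o(n)$ nats. In this regime, the order $\ln N$ in [7] is therefore necessary for every binary codebook.
- For uncoded GSSK, we bound the EER of every convex decoder followed by any measurable rule. The fixed-point equation in this bound comes from [8]. What is new is its validity for arbitrary decisions, with no symmetry or strong convexity of $f$. The high-SNR optimality of the Box-LASSO follows.

The proof has two main ingredients. Lemma 1 bounds the density of the decoder output by that of a Gaussian channel output. It uses a change of variables through the optimality conditions, in the spirit of estimator augmentation [10] and the Kac–Rice method [11]. The vector it studies is a form of the debiased estimator [12]. Lemma 3 bounds the information in that Gaussian channel. Integrating the error of a likelihood maximizer over the SNR, and comparing the result with the I–MMSE formula, is an idea used by Zadik [13]. Our passage between the two lemmas by a transport inequality is in the spirit of [14].

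### B. Organization

Section II describes the model and the class of decoders. Section III states the bound for arbitrary codebooks, and Section IV treats uncoded GSSK. Section V concludes. The Appendix proves the two theorems.

### C. Notations

The Euclidean norm is $\|\cdot\|$, and $t_+=\max(t,0)$. Entropy $H$, mutual information $I$ and the binary entropy function $h$ are in nats. We write $N_\tau$ for the density of $\mathcal N(0,\tau^2\mathrm{Id})$ in any dimension. The variable $Z$ is standard normal and $Q(t)=\mathbb P[Z>t]$. The letter $C$ denotes constants that depend only on $B$ in Section II-D and may change between occurrences.

## II. Problem Setup

### A. System Model

As in [1], a data symbol $s_0\in\{0,1\}^n$ is received as $\sqrt{P_d/n}\,\mathbf Hs_0+\mathbf v$. The entries of $\mathbf H\in\mathbb R^{m\times n}$ and $\mathbf v\in\mathbb R^m$ are independent standard normals, independent of $s_0$. We allow any distribution of $s_0$, such as the uniform distribution on a codebook.

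### B. Estimation of the Channel Matrix

The transmitter sends $T_t\ge n$ orthogonal pilots of power $P_t$. The linear minimum mean square error estimate $\hat{\mathbf H}$ and its error are independent. Their entries are i.i.d. Gaussian with variances $1-\sigma_\omega^2$ and $\sigma_\omega^2=(1+P_tT_t/n)^{-1}$, respectively.

Put $A=\hat{\mathbf H}/\sqrt{1-\sigma_\omega^2}$. After rescaling, the received vector is

$$y=As_0+\sigma(s_0)\xi,\qquad \sigma(s)^2=\frac{n+P_d\sigma_\omega^2\|s\|^2}{P_d(1-\sigma_\omega^2)}.\tag{2}$$

Here $A,\xi,s_0$ are independent, and $A,\xi$ have i.i.d. standard normal entries. Perfect channel knowledge is the case $\sigma_\omega=0$.

### C. Data Detection via Convex Decoders

A *convex decoder* solves (1) for a proper closed convex $f$, breaking ties by least norm. The function $f$ may depend on the dimensions, the powers and the codebook, but not on $(A,y)$. The decoder outputs

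$$O=(\hat s,\ A^Tw,\ \|w\|),\qquad w=y-A\hat s.$$

A *decision rule* is any fixed measurable map from $O$ to a vector $\hat x\in\{0,1\}^n$. Examples are thresholding, keeping the $k$ largest entries, and choosing the nearest codeword. Each may be applied to $\hat s$ or to a debiased estimate $\hat s+cA^Tw$.

### D. Technical Assumptions

Fix a constant $B\ge1$.

**Assumption 1.** We have $2\le m\le n^B$, and $n^{-B}\le\sigma(s)\le n^B$ for all $s\in\{0,1\}^n$.

**Assumption 2.** Problem (1) almost surely has a minimizer, and $\mathbb P[\|\hat s\|>n^B]\le1/n$.

Assumption 1 allows fixed or polynomially growing powers. Assumption 2 holds automatically under the box constraint.

### E. Figures of Merit

For general codebooks we use $I(s_0;O)$ and $\mathrm{MSE}=\|\hat s-s_0\|^2/n$. For GSSK with $k$ active antennas we use the error measure of [1],

$$\mathrm{EER}=\frac{\#\{i:s_{0,i}=1,\ \hat x_i=0\}}{k}+\frac{\#\{i:s_{0,i}=0,\ \hat x_i=1\}}{n-k}.\tag{3}$$

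## III. Main Results

**Theorem 1.** Let $s_0$ have any distribution on $\{0,1\}^n$, and consider any convex decoder. Under Assumptions 1 and 2, the following hold.

(a) The output satisfies

$$I(s_0;O)\le\tfrac52m+C\left(\sqrt m\ln n+\ln^2n\right).\tag{4}$$

(b) Along any sequence of such systems with $n\to\infty$, $m/n\to\eta\in(0,\infty)$ and $\mathrm{MSE}\to0$ in probability,

$$H(s_0)\le2m+o(n).\tag{5}$$

*Proof.* See the Appendix. ∎

**Remark 1 (Rate per receive antenna).** Let $m/\ln^2n\to\infty$. By Fano's inequality, a codebook decoded with vanishing error probability has at most $5/(2\ln2)+o(1)$ bits per receive antenna. This constant is below 3.61. In part (b) it is $2/\ln2<2.89$.

The Box-LASSO approaches 2 bits (Remark 4). Thus redesigning the regularizer, the rule and the codebook raises its best rate by a factor of less than 1.81. In the setting of (b), the factor is less than 1.45.

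**Remark 2 (The limit comes from the decoder).** Take perfect channel knowledge and let $s_0,s_0'$ be independent and uniform on $\{0,1\}^n$. The cutoff-rate bound and Hoeffding's inequality give

$$I(s_0;y,A)\ge-\ln\mathbb E\Big(1+\frac{P_d\|s_0-s_0'\|^2}{4n}\Big)^{-m/2}\ge\min\Big\{\frac m2\ln\Big(1+\frac{P_d}{16}\Big),\frac n8\Big\}-\ln2.$$

For large $P_d$ and $n/m$, this exceeds any fixed multiple of $m$.

**Remark 3 (Scope).** The theorem does not cover receivers that use $A$ again after forming $O$, such as message passing or local search. Nor does it cover an outer decoder that learns $A$ from many outputs within one coherence interval.

Some lower bound on the noise is also necessary. Without noise and with $f=0$, the estimate satisfies $\langle\hat s,s_0\rangle=\|\hat s\|^2$ and almost surely determines $s_0$.

## IV. GSSK Modulated Massive MIMO Systems

Now let $s_0$ be uniform over the patterns with $k$ active antennas. Let $m/n\to\eta\in(0,\infty)$ and $k/n\to\kappa\in(0,\frac12)$, with fixed powers and fixed $T_t/n$. Then $\sigma(s_0)^2/n\to1/\Gamma$, where

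$$\Gamma=\frac{P_d(1-\sigma_\omega^2)}{1+\kappa P_d\sigma_\omega^2}$$

is the effective SNR.

### A. A Lower Bound on the Element Error Rate

Let $S\sim\mathrm{Bernoulli}(\kappa)$ be independent of $Z$, and define

$$R(\tau)=\inf_\phi\mathbb E\big(\phi(S+\tau Z)-S\big)^2,\qquad \tau_\star=\min\{\tau\ge0:\eta\tau^2\ge1/\Gamma+R(\tau)\}.$$

The infimum is over nondecreasing 1-Lipschitz functions. Since $R\le1$ and $\sqrt R$ is 1-Lipschitz, $\tau_\star$ exists. It is positive because $1/\Gamma>0$.

**Theorem 2.** In this setting, every sequence of convex decoders satisfying Assumption 2, with any decision rules, has

$$\liminf_{n\to\infty}\mathbb E[\mathrm{EER}]\ge2Q\Big(\frac1{2\tau_\star}\Big).\tag{6}$$

*Proof.* See the Appendix. ∎

### B. Optimality of the Box-LASSO

The relevant antenna ratio is the noiseless recovery threshold for sparse binary vectors [6],

$$\eta_0=\min_{\alpha\in\mathbb R}\big\{(1-\kappa)\mathbb E(Z-\alpha)_+^2+\kappa\,\mathbb E(Z+\alpha)_+^2\big\}\le\tfrac12.\tag{7}$$

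**Proposition 1.** In the setting of this section, the following hold.

(a) Let $\eta>\eta_0$. As $\Gamma\to\infty$, the right side of (6) is asymptotically equal to

$$2Q\Big(\tfrac12\sqrt{(\eta-\eta_0)\Gamma}\Big).\tag{8}$$

For all large $\Gamma$, the Box-LASSO with a suitable $\gamma>0$ and threshold $\zeta\in(0,1)$ has limiting EER at most (8).

(b) If $\eta<\eta_0$, the right side of (6) is at least a positive constant independent of $\Gamma$.

*Proof.* Take an admissible $\phi$ and put $c=\frac12-\phi(\frac12)$. Monotonicity and the Lipschitz bound give

$$\phi(\tau Z)\ge\min(\tau Z,\tfrac12)-c,\qquad 1-\phi(1-\tau Z)\ge\min(\tau Z,\tfrac12)+c.$$

Let $\varrho(\tau)^2=\mathbb E(Z-\frac1{2\tau})_+^2$. Minkowski's inequality yields

$$\sqrt{R(\tau)}\ge\tau\big(\sqrt{\eta_0}-\varrho(\tau)\big).\tag{9}$$

Since $R(\tau_\star)\le\eta\tau_\star^2$, we get $\varrho(\tau_\star)\ge\sqrt{\eta_0}-\sqrt\eta$. This proves (b).

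For (a), let $\alpha$ attain (7). It is positive because $\kappa<\frac12$. The map $\phi_\tau(t)=\min\{1,(t-\alpha\tau)_+\}$ has risk at most $\eta_0\tau^2$. Hence $\tau_\star\le\tau_0:=((\eta-\eta_0)\Gamma)^{-1/2}$. Together with (9), this gives

$$0\le\tau_\star^{-2}-\tau_0^{-2}\le2\Gamma\varrho(\tau_0).$$

The right side tends to zero as $\Gamma\to\infty$, which proves the first claim.

For the second claim we use [1, Proposition 1]. With $p=P_d(1-\sigma_\omega^2)$, substitute $\lambda=1/(\tau\sqrt{\eta p})$ and $\beta=2b\sqrt p$ for the scalars of [1]. The regularization weight there is $2(1-\sigma_\omega^2)\gamma$. The result then reads as follows. If

$$b\eta\tau+\frac b{\Gamma\tau}-b^2+\mathbb E\min_{s\in[0,1]}\Big\{\frac b\tau(s-S)^2-2bZ(s-S)+2\gamma s\Big\}$$

has a unique max-min point over $b,\tau>0$, then the EER converges in probability to

$$Q\big((1-\zeta)/\tau-\gamma/b\big)+Q\big(\zeta/\tau+\gamma/b\big).$$

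The objective is strictly concave in $b$ and strictly convex in $\tau$, so a stationary point suffices. When $\gamma=\alpha b$, stationarity means

$$\eta\tau^2=1/\Gamma+\mathbb E(\phi_\tau(S+\tau Z)-S)^2,\qquad b=\tau\big(\eta-\mathbb E\phi_\tau'(S+\tau Z)\big).$$

The first equation has a root $\tau\in(0,\tau_0]$ by continuity. Moreover,

$$\mathbb E\phi_\tau'(S+\tau Z)\le(1-\kappa)Q(\alpha)+\kappa Q(-\alpha)=\eta_0,$$

where the equality follows from the first-order condition in (7). Thus $b>0$. Choose $\gamma=\alpha b$ and $\zeta=\frac12-\alpha\tau$, which is positive for large $\Gamma$. The limiting EER is $2Q(\frac1{2\tau})\le2Q(\frac1{2\tau_0})$. ∎

**Remark 4 (Two bits per antenna).** For $\eta>\frac12$, the limiting EER and MSE of this Box-LASSO vanish as $\Gamma\to\infty$. It therefore delivers $h(\kappa)/\eta$ nats per receive antenna in the limit. Letting $\kappa\uparrow\frac12$ and $\eta\downarrow\frac12$ gives 2 bits.

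**Remark 5 (Power allocation and training duration).** The powers and $T_t$ enter (6) only through $\Gamma$, and the bound is nonincreasing in $\Gamma$. Evaluating it at the largest feasible $\Gamma$ gives a converse for all allocations and all durations $T_t\ge n$.

## V. Conclusion and Future Work

Within the class of Section II, the Box-LASSO leaves limited room for improvement. For uncoded GSSK with $\kappa<\frac12$ and $\eta>\eta_0$, its EER is asymptotically optimal at high SNR. For arbitrary codebooks and $m\gg\ln^2n$, its best rate per receive antenna is within a factor of 1.81 of the optimum.

We have not determined the sharp constants in Theorem 1. We know of no codebook and convex decoder that exceed 2 bits per receive antenna in these regimes. Correlated channels and non-quadratic losses also remain open.

## Appendix: Proofs

Throughout, $X=s_0$, and $g$ is a standard normal vector in $\mathbb R^n$ independent of $X$.

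### A. Technical Tools

Put $\mathsf I(\lambda)=I(X;\lambda X+g)$ and $\mathsf{mmse}(\lambda)=\mathbb E\|X-\mathbb E[X\mid\lambda X+g]\|^2$. We use three known facts.

**(T1)** The function $\mathsf{mmse}$ is nonincreasing, and $\mathsf I(\lambda)=\int_0^\lambda t\,\mathsf{mmse}(t)\,dt$ [15]. In particular, $\lambda^2\mathsf{mmse}(\lambda)\le2\mathsf I(\lambda)$.

**(T2)** A law with relative entropy $D$ with respect to the standard normal law can be coupled with it at mean squared distance at most $2D$ [16].

**(T3)** Mutual information is lower semicontinuous under weak convergence of the joint law [17].

We also use the proximal map $p_\theta(t)=\arg\min_s\{\frac12\|t-s\|^2+\theta f(s)\}$. Both $p_\theta$ and $\mathrm{id}-p_\theta$ are monotone and 1-Lipschitz. With $d_\theta(t)=\|t-p_\theta(t)\|$, we have

$$\|p_{\theta'}(t)-p_\theta(t)\|^2\le d_{\theta'}(t)^2-d_\theta(t)^2\qquad(\theta<\theta').\tag{10}$$

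Indeed, let $z=t-p_\theta(t)$ and $z'=t-p_{\theta'}(t)$. Monotonicity of $\partial f$ gives $(\theta'/\theta-1)\langle z'-z,z\rangle\ge\|z'-z\|^2$. Hence $\langle z'-z,z\rangle\ge0$, which is (10).

### B. Reduction to Smooth Regularizers

Call $f$ *regular* if it is $C^2$ and strongly convex. Fix the dimensions and approximate a general $f$ in three steps.

1. Add $\varepsilon\|s\|^2$. As $\varepsilon\to0$, the solution tends to the least-norm solution of (1).
2. For fixed $\varepsilon$, replace $f$ by its Moreau envelopes. These increase to $f$, so the solutions converge.
3. Convolve the envelope with a narrow Gaussian. The convolutions converge uniformly, so the solutions converge again.

A diagonal choice gives regular decoders whose outputs converge to $O$ in probability. They eventually satisfy $\mathbb P[\|\hat s\|>2n^B]\le2/n$.

By (T3), it suffices to prove Theorem 1(a) for these decoders. For part (b), choose at each $n$ an approximation close enough to preserve $\mathrm{MSE}\to0$.

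The least expected EER is an infimum over continuous randomized rules, so it is upper semicontinuous under weak convergence. For Theorem 2, we may thus choose an approximation that increases it by at most $1/n$. From now on, $f$ is regular.

### C. Comparison with a Gaussian Channel

Let $M=m-1$ and fix $\tau>0$. Define

$$b=\|w\|,\qquad a=A^Tw/b,\qquad Y=\hat s+\tau a,\qquad V=b-\tfrac\tau2\|a\|^2.$$

Also put $e=\hat s-X$ and $\rho^2=\|e\|^2+\sigma(X)^2$.

**Lemma 1.** Almost surely $\hat s=p_{\tau/b}(Y)$, and $O$ is a function of $(Y,V)$. Given $X=x$, the pair $(Y,V)$ has a density bounded by

$$\frac{C\sqrt m}{\sigma(x)}\exp\Big\{\frac M2(\varsigma-1-\ln\varsigma)\Big\}N_\tau(Y-x),\qquad\varsigma=\frac{\rho^2}{M\tau^2}.\tag{11}$$

*Proof.* The optimality condition is $\nabla f(\hat s)=A^Tw=ba$, so $\hat s=p_{\tau/b}(Y)$. For fixed $Y$, inequality (10) shows that

$$V=b-\frac{d_{\tau/b}(Y)^2}{2\tau}$$

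is strictly increasing in $b$. Thus $(Y,V)$ determines $b$, $\hat s$ and $a$.

*The density of $(a,b)$.* Let $F$ be the convex conjugate of $f$, and write $\sigma=\sigma(x)$ and $\Sigma=\nabla^2F(ba)\succ0$. Then $\hat s=\nabla F(A^Tw)$ and

$$y=w+A\nabla F(A^Tw).$$

For fixed $A$, this is a $C^1$ diffeomorphism in $w$, with Jacobian $\det(\mathrm{Id}+A\Sigma A^T)$. In particular, $b>0$ almost surely. Note that $y-Ax=w+Ae$.

Use polar coordinates for $w$, and rotate $\mathbb R^m$ so that $w$ points along the first axis. The first row of $A$ becomes $a^T$. Call the remaining $M$ rows $A'$, and put $u=b+\langle a,e\rangle$. The density of $(a,b)$ is

$$|\mathbb S^M|\,b^MN_1(a)N_\sigma(u)\ \mathbb E_{A'}\Big[N_\sigma(A'e)\det\big(\mathrm{Id}+\Sigma(aa^T+A'^TA')\big)\Big],\tag{12}$$

where $A'$ is standard normal and $|\mathbb S^M|$ is the area of the unit sphere.

*The determinant.* Absorbing $N_\sigma(A'e)$ into the law of $A'$ produces the factor $(2\pi\rho^2)^{-M/2}$. The rows become independent $\mathcal N(0,\Theta)$, where $\Theta=\mathrm{Id}-ee^T/\rho^2\preceq\mathrm{Id}$.

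Let $G=\Sigma^{-1}+aa^T$, and let $\mathsf e_j$ denote the sum of the principal minors of order $j$. The mean of a Wishart minor gives, for every $\mu>0$,

$$\mathbb E\det(G+A'^TA')=\det G\sum_{j=0}^M\frac{M!}{(M-j)!}\,\mathsf e_j(G^{-1/2}\Theta G^{-1/2})\le\frac{M!\,e^\mu}{\mu^M}\det(G+\mu\,\mathrm{Id}).$$

Here we used $\Theta\preceq\mathrm{Id}$ and $\mu^{M-j}/(M-j)!\le e^\mu$. Taking $\mu=b/\tau$ bounds (12) by

$$|\mathbb S^M|\,M!\Big(\frac{\tau^2}{2\pi\rho^2}\Big)^{M/2}e^{b/\tau}N_1(a)N_\sigma(u)\det(\mathrm{Id}+\mu\Sigma+\Sigma aa^T).\tag{13}$$

*The change of variables.* The injective map $(a,b)\mapsto(Y,V)$ has Jacobian

$$\det\begin{pmatrix}b\Sigma+\tau\,\mathrm{Id}&\Sigma a\\-\tau a^T&1\end{pmatrix}=\tau^n\det(\mathrm{Id}+\mu\Sigma+\Sigma aa^T).$$

This cancels the determinant in (13). Since $Y-x=\tau a+e$, completing squares gives

$$\tau^{-n}e^{b/\tau}N_1(a)N_\sigma(u)=e^{\rho^2/(2\tau^2)}N_\tau(Y-x)\,N_\sigma(u-\sigma^2/\tau).$$

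Finally, $N_\sigma\le1/\sigma$ in one dimension. By Stirling's formula, $|\mathbb S^M|\,M!\,(e/(2\pi M))^{M/2}\sim2\sqrt{\pi M}$. This proves (11). ∎

**Lemma 2.** There are $L\le n^C$ and at most $L$ disjoint events $\mathcal E_j$, of total probability at least $1-4/n$, with the following properties. Each has an associated number $\tau_j\in[1/L,L]$, and on $\mathcal E_j$,

$$\|\hat s-X\|^2+\sigma(X)^2\le m\tau_j^2.\tag{14}$$

If $(Y,V)$ is formed with $\tau=\tau_j$, then for every Borel set $\mathcal B$,

$$\mathbb P[\mathcal E_j,\ (X,Y,V)\in\mathcal B]\le L\,\mathbb P[(X,X+\tau_jg,U)\in\mathcal B].\tag{15}$$

Here $U$ is uniform on a fixed interval and independent of $(X,g)$.

*Proof.* Consider the event that $\|\hat s\|\le2n^B$, $\|A\|_F^2\le mn^2$ and $\|\xi\|^2\le mn$. By Markov's inequality, its probability is at least $1-4/n$. On it, $\rho$, $1/\rho$, $b$ and $\|a\|$ are at most $n^C$.

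Set $\tau_j=e^{j/(2m)}$ for integers $j$. Split the event according to $M\tau_j^2\le\rho^2<M\tau_{j+1}^2$. At most $Cm\ln n$ pieces are nonempty.

Since $Me^{1/m}\le m$, inequality (14) holds and the exponent in (11) is at most $\frac12$. Also $|V|\le n^C$ on each piece. Thus (11) gives (15). ∎

### D. An Information Bound for Binary Signals

The next lemma is where the binary alphabet limits the rate.

**Lemma 3.** Let $X\in\{0,1\}^n$, and let $\theta>0$ be any random variable, possibly depending on $(X,g)$. Put

$$s^\circ=p_\theta(X+\tau g),\qquad v=(s^\circ-X)/\tau,\qquad\delta=\mathbb E\|v\|^2.$$

Suppose that $\tau$, $1/\tau$ and $\delta$ are at most $n^C$. Then, for $0<\Lambda\le1/\tau$,

$$\mathsf I(\Lambda)\le\big(2+\tfrac12\Lambda^2\tau^2\big)\delta+C\big(\sqrt\delta\ln n+\ln^2n\big).\tag{16}$$

*Proof.* Put $\varepsilon=\min\{\frac12,\ln n/\sqrt\delta\}$ and $\beta=\varepsilon/\Lambda$. Let $\Delta(s)$ be the distance from $s$ to $\{0,1\}^n$. Let $K=\{s:f(s)\le f(s^\circ)\}$, a random compact set. Since $g-v$ is a positive multiple of $\nabla f(s^\circ)$,

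$$\langle g,s-s^\circ\rangle\le\langle v,s-s^\circ\rangle\qquad(s\in K).\tag{17}$$

*Step 1: an estimator for each SNR.* For $0<\lambda\le\Lambda$, put $Y_\lambda=\lambda X+g$ and

$$\mathcal S_\lambda(s)=\langle Y_\lambda,s\rangle-\frac\lambda2\|s\|^2-\Big(\frac1{2\tau}-\frac\lambda4\Big)\Delta(s)^2,\qquad W_\lambda=\Big\lfloor\beta^{-1}\max_K\mathcal S_\lambda\Big\rfloor.$$

Let $s_\lambda$ be the lexicographically first minimizer of $f$ on the compact set $\{\mathcal S_\lambda\ge\beta W_\lambda\}$. It is a function of $(Y_\lambda,W_\lambda)$ alone. That set meets $K$, so

$$s_\lambda\in K,\qquad\mathcal S_\lambda(s_\lambda)\ge\max_K\mathcal S_\lambda-\beta.\tag{18}$$

The maximum lies between $\mathcal S_\lambda(s^\circ)$ and $\|Y_\lambda\|^2/(2\lambda)$. For $\lambda\ge1/n$, this gives $\mathbb E|W_\lambda|\le n^C$. Since $W_\lambda$ is an integer, $H(W_\lambda)\le C\ln n$.

*Step 2: the integrated error.* Define

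$$\Xi(s)=\tfrac12\|s-X\|^2-\tfrac14\Delta(s)^2,\qquad\psi(\lambda)=\max_{s\in K}\Big\{\langle g,s-s^\circ\rangle-\frac{\Delta(s)^2}{2\tau}-\lambda\Xi(s)\Big\}.$$

The expression in braces differs from $\mathcal S_\lambda(s)$ by a term independent of $s$. By (18), $s_\lambda$ maximizes it to within $\beta$.

Since $\Delta(s)\le\|s-X\|$, we have $\Xi\ge0$. Therefore $\psi_0=\psi-\psi(\Lambda)$ is nonnegative on $[0,\Lambda]$. Using $s_\lambda$ as a competitor at $(1-\varepsilon)\lambda$ gives

$$\varepsilon\lambda\,\Xi(s_\lambda)\le\psi_0((1-\varepsilon)\lambda)-\psi_0(\lambda)+\beta.$$

Integrating,

$$\int_0^\Lambda\lambda\,\Xi(s_\lambda)\,d\lambda\le\frac1{1-\varepsilon}\int_0^\Lambda\psi_0(\lambda)\,d\lambda+1.\tag{19}$$

Next let $\nu=1/\tau-\lambda\in[0,1/\tau]$. By (17) and (18),

$$2\psi(\lambda)+\frac\lambda2\Delta(s_\lambda)^2\le2\beta-2\tau\|v\|^2+\max_{s\in\mathbb R^n}\big\{2\langle v,s-X\rangle-\lambda\|s-X\|^2-\nu\Delta(s)^2\big\}.$$

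This maximum separates over coordinates. For an offset $c\in\{0,1\}-X_i$,

$$\max_t\{2v_it-\lambda t^2-\nu(t-c)^2\}=\tau v_i^2+\tau\nu(2v_ic-\lambda c^2)\le\tau v_i^2+(2|v_i|-\lambda)_+.$$

In the other direction, take $s=s^\circ$ in the definition of $\psi(\Lambda)$ and use $\Delta(s^\circ)\le\tau\|v\|$. This gives

$$2\psi(\Lambda)\ge-\big(\tau+\tfrac12\Lambda\tau^2\big)\|v\|^2.$$

Combining the last three displays,

$$2\psi_0(\lambda)+\frac\lambda2\Delta(s_\lambda)^2\le2\beta+\tfrac12\Lambda\tau^2\|v\|^2+\sum_i(2|v_i|-\lambda)_+.\tag{20}$$

We have $\int_0^\infty(2|v_i|-\lambda)_+\,d\lambda=2v_i^2$ and $\|s-X\|^2=2\Xi(s)+\frac12\Delta(s)^2$. Hence (19) and (20) imply, for every realization,

$$\int_0^\Lambda\lambda\|s_\lambda-X\|^2\,d\lambda\le\frac{2+\frac12\Lambda^2\tau^2}{1-\varepsilon}\|v\|^2+4.\tag{21}$$

*Step 3: removing the side information.* Let $q=\sqrt{1+\varepsilon}$ and $Y'=\sqrt\varepsilon\lambda X+g''$, where $g''$ is a fresh standard normal vector. The pair $(Y_\lambda,Y')$ carries information $\mathsf I(q\lambda)$ about $X$. By (T1),

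$$\frac{\varepsilon\lambda^2}2\mathsf{mmse}(q\lambda)\le I(X;Y'\mid Y_\lambda)\le H(W_\lambda)+I(X;Y'\mid Y_\lambda,W_\lambda).$$

The last term is at most $\frac12\varepsilon\lambda^2\,\mathbb E\|s_\lambda-X\|^2$, by comparison with the law $\mathcal N(\sqrt\varepsilon\lambda s_\lambda,\mathrm{Id})$. Thus, for $\lambda\ge1/n$,

$$\lambda\,\mathsf{mmse}(q\lambda)\le\lambda\,\mathbb E\|s_\lambda-X\|^2+\frac{C\ln n}{\varepsilon\lambda}.$$

For $\lambda<1/n$, use $\mathsf{mmse}\le n$. Integrating and applying (21),

$$\mathsf I(\Lambda)\le\mathsf I(q\Lambda)=q^2\int_0^\Lambda\lambda\,\mathsf{mmse}(q\lambda)\,d\lambda\le\frac{1+\varepsilon}{1-\varepsilon}\big(2+\tfrac12\Lambda^2\tau^2\big)\delta+\frac{C\ln^2n}\varepsilon.$$

The choice of $\varepsilon$ gives (16). ∎

### E. Proof of Theorem 1

Discard the events of Lemma 2 that have probability below $1/(nL)$. Condition on one of the remaining events, and write $\tau$ for its $\tau_j$. Until (24), all distributions, including the one defining $\mathsf I$, refer to this conditioning.

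By (15), the law of $(X,Y,V)$ has density at most $nL^2$ with respect to the reference law in (15). Put $D=\ln(nL^2)\le C\ln n$. By the chain rule, the conditional law of $(Y,V)$ given $X$ has average relative entropy at most $D$ with respect to $\mathcal N(X,\tau^2\mathrm{Id})\otimes\mathrm{law}(U)$.

Let $g'=(Y-X)/\tau$. Applying (T2) conditionally on $X$ gives a standard normal $g$, independent of $X$, with $\mathbb E\|g-g'\|^2\le2D$.

Let $\pi$ be the law of $X$, and consider the information density

$$\imath(x,g)=-\ln\sum_{x'}\pi(x')\exp\Big\{\frac{\langle g,x'-x\rangle}\tau-\frac{\|x'-x\|^2}{2\tau^2}\Big\}.$$

It is concave in $g$ and has mean $\mathsf I(1/\tau)$. By (T1), its gradient satisfies

$$\mathbb E\|\nabla_g\imath\|^2=\mathsf{mmse}(1/\tau)/\tau^2\le2\mathsf I(1/\tau).$$

Bound $I(X;Y,V)$ using the law of $(X+\tau g,U)$ as the reference output law. Concavity and the Cauchy–Schwarz inequality then give

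$$I(X;O)\le D+\mathbb E\,\imath(X,g')\le D+\mathsf I(1/\tau)+2\sqrt{D\,\mathsf I(1/\tau)}.\tag{22}$$

Now apply Lemma 3 with $\theta=\tau/b$. Since $\hat s=p_\theta(X+\tau g')$ and $p_\theta$ is 1-Lipschitz, (14) gives

$$\sqrt\delta\le\tau^{-1}\sqrt{\mathbb E\|\hat s-X\|^2}+\sqrt{2D}\le\sqrt m+\sqrt{2D}.\tag{23}$$

With $\Lambda=1/\tau$, inequalities (16), (22) and (23) yield

$$I(X;O)\le\tfrac52m+C\big(\sqrt m\ln n+\ln^2n\big).\tag{24}$$

Revealing which event occurred costs at most $\ln(L+1)$ nats. The discarded outcomes have probability at most $5/n$, so they contribute at most $5\ln2$. This proves (a).

For (b), choose $\varepsilon_n\to0$ with $\mathbb P[\mathrm{MSE}\le\varepsilon_n]\to1$. Intersect each $\mathcal E_j$ with this event before discarding. The discarded outcomes now contribute $o(n)$.

Fix $\Lambda_0>0$ and take $\Lambda=\min\{\Lambda_0,1/\tau\}$. By (23),

$$\Lambda^2\tau^2\delta\le2\Lambda_0^2\varepsilon_nn+4D=o(n).$$

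Thus Lemma 3 gives $\mathsf I(\Lambda)\le2m+o(n)$, uniformly over the events.

If $\Lambda<1/\tau$, then $\Lambda=\Lambda_0$. Thresholding each coordinate of $\Lambda_0X+g$ errs with probability $Q(\Lambda_0/2)$, so Fano's inequality gives

$$\mathsf I(1/\tau)\le H(X)\le\mathsf I(\Lambda)+n\,h(Q(\Lambda_0/2)).$$

In either case, (22) shows that, without conditioning,

$$I(X;O)\le2m+n\,h(Q(\Lambda_0/2))+o(n).$$

Rounding $\hat s$ recovers all but a vanishing expected fraction of the bits. Hence $H(X\mid O)=o(n)$. Letting $\Lambda_0\to\infty$ proves (b). ∎

### F. Proof of Theorem 2

Assumption 1 holds for large $n$, after increasing $B$ if necessary. Let $\mathbb P_0$ be the law under which $X$ has i.i.d. Bernoulli$(k/n)$ entries, $Y=X+\tau g$, and $U$ is as in Lemma 2.

Under $\mathbb P_0$, the weight of $X$ equals $k$ with probability at least $1/(n+1)$. So (15) holds with $(n+1)L\,\mathbb P_0$ on the right. It therefore suffices to rule out events whose $\mathbb P_0$-probability is at most $e^{-cn}$, uniformly in $f$, the rule and $\tau$. Fix a small $\varepsilon>0$.

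*Step 1: the error of any rule.* On $\mathcal E_j$, the decision $\hat x$ is a function of $(Y,V)$. Extend this function arbitrarily and evaluate it at $(Y,U)$.

Under $\mathbb P_0$, given $(Y,U)$, the bits $X_i$ are independent, with means $\pi_i$ that depend only on $Y_i$. The conditional mean of (3) is at least

$$\sum_i\min\Big\{\frac{\pi_i}k,\frac{1-\pi_i}{n-k}\Big\}.$$

This is a sum of i.i.d. terms of size $O(1/n)$. Its mean is

$$\int\min\{N_\tau(t-1),N_\tau(t)\}\,dt=2Q\Big(\frac1{2\tau}\Big).$$

Two applications of Hoeffding's inequality show that, except with probability $e^{-cn}$,

$$\mathrm{EER}\ge2Q\Big(\frac1{2\tau}\Big)-\varepsilon.\tag{25}$$

*Step 2: the error along the proximal path.* Let $\tau\le\tau_\star$. We claim that, except with $\mathbb P_0$-probability $e^{-cn}$,

$$\inf_{\theta>0}\|p_\theta(Y)-X\|\ge\sqrt n\big(\sqrt{R(\tau)}-O(\sqrt\varepsilon)\big).\tag{26}$$

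For fixed $\theta$, freeze all coordinates of $Y$ except the $i$th. Then $p_\theta(Y)_i$ is a nondecreasing 1-Lipschitz function of $Y_i$. Hence

$$\mathbb E_0\|p_\theta(Y)-X\|^2\ge n(R(\tau)-o(1)).$$

The $o(1)$ accounts for $k/n\to\kappa$. It is uniform because the maps in the definition of $R$ can be clipped to $[0,1]$.

Both $\|p_\theta(Y)-X\|$ and $d_\theta(Y)$ have bounded Euclidean Lipschitz constants in $(X,g)$. Changing $\varepsilon^2n$ bits moves $X$ by $\varepsilon\sqrt n$. Gaussian and Hamming concentration [18] therefore show that each quantity has variance $o(n)$. Each is also within $\varepsilon\sqrt n$ of its mean, except with probability $e^{-cn}$.

It remains to treat all $\theta$ at once. We may assume $\|g\|\le2\sqrt n$. Since $R\le1$, any $\theta$ violating (26) has $d_\theta(Y)\le c_0\sqrt n$, where $c_0=2\tau_\star+1$.

The function $\bar d(\theta)=\mathbb E_0d_\theta(Y)/\sqrt n$ is continuous and nondecreasing on $[0,\infty]$, with $\bar d(0)=0$. Here $p_0$ is the identity and $p_\infty$ is the minimizer of $f$. Choose

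$$0=\theta_0<\dots<\theta_J\le\infty,\qquad J=O(1/\varepsilon),$$

so that $\bar d$ increases by at most $\varepsilon$ between neighbors, and either $\theta_J=\infty$ or $\bar d(\theta_J)=c_0+1$.

Apply the concentration bounds at these $J+1$ points. Any violating $\theta$ then lies in some $[\theta_i,\theta_{i+1}]$. By (10),

$$\|p_\theta(Y)-p_{\theta_i}(Y)\|^2\le d_{\theta_{i+1}}(Y)^2-d_{\theta_i}(Y)^2=O(\varepsilon n).$$

The lower bound at $\theta_i$ now proves (26).

*Step 3: conclusion.* Return to the actual system, and let $\tau$ be the value $\tau_j$ of the event that occurs. By Lemma 1, $\hat s$ lies on the proximal path of $Y$. By (14) and (26), with probability tending to one, either $\tau>\tau_\star$ or

$$\eta\tau^2\ge1/\Gamma+R(\tau)-O(\sqrt\varepsilon).$$

The function $R$ is continuous, and $\varepsilon$ is arbitrary. The definition of $\tau_\star$ therefore gives $\mathbb P[\tau<\tau_\star-\varepsilon']\to0$ for every $\varepsilon'>0$. Together with (25), this proves (6). ∎

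## References

[1] A. M. Alrashdi, A. E. Alrashdi, A. Alghadhban, and M. A. H. Eleiwa, "Optimum GSSK transmission in massive MIMO systems using the Box-LASSO decoder," arXiv:2107.01870.

[2] I. B. Atitallah, C. Thrampoulidis, A. Kammoun, T. Y. Al-Naffouri, M.-S. Alouini, and B. Hassibi, "The BOX-LASSO with application to GSSK modulation in massive MIMO systems," *Proc. IEEE ISIT*, 2017.

[3] C. Thrampoulidis, E. Abbasi, and B. Hassibi, "Precise error analysis of regularized M-estimators in high dimensions," *IEEE Trans. Inf. Theory*, 2018.

[4] C. Thrampoulidis, W. Xu, and B. Hassibi, "Symbol error rate performance of box-relaxation decoders in massive MIMO," *IEEE Trans. Signal Process.*, 2018.

[5] D. L. Donoho and J. Tanner, "Counting the faces of randomly-projected hypercubes and orthants, with applications," *Discrete Comput. Geom.*, 2010.

[6] M. Stojnic, "Recovery thresholds for ℓ1 optimization in binary compressed sensing," *Proc. IEEE ISIT*, 2010.

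[7] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, 2012.

[8] M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," *Ann. Statist.*, 2022.

[9] B. Tan, A. Yang, and C. Rush, "Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs," arXiv:2608.07432.

[10] Q. Zhou, "Monte Carlo simulation for Lasso-type problems by estimator augmentation," *J. Amer. Statist. Assoc.*, 2014.

[11] K. Asgari, A. Montanari, and B. Saeed, "Local minima of the empirical risk in high dimension: General theorems and convex examples," preprint, 2025.

[12] P. C. Bellec and C.-H. Zhang, "Debiasing convex regularized estimators and interval estimation in linear models," *Ann. Statist.*, 2023.

[13] I. Zadik, "A Bayesian proof and interpretation of Talagrand's majorizing measure theorem," preprint, 2026.

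[14] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, 2016.

[15] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[16] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

[17] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*. Cambridge Univ. Press, 2025.

[18] M. Ledoux, *The Concentration of Measure Phenomenon*. Amer. Math. Soc., 2001.
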